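# Distributed nonsmooth nonconvex optimization with sparse stochastic gradients: nearly tight bounds on the number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Gradient sparsity is normally used to shorten the messages in distributed training. We show that it also reduces the number of rounds. Consider a Lipschitz objective on $\mathbb R^d$, neither smooth nor convex, with initial gap at most 1. Suppose that its stochastic gradients are unbiased, have second moment at most 1, and have at most $s$ nonzero entries. Their mean may be dense. For $\delta,\varepsilon\le1$, we find a $(\delta,\varepsilon)$-Goldstein stationary point in $\tilde O(s^{1/3}\delta^{-1}\varepsilon^{-5/3})$ rounds, compared with $\delta^{-1}\varepsilon^{-3}$ for sequential methods. The method uses $\tilde O(\sqrt s\,\varepsilon^{-4})$ workers, each sending 1-bit compressive measurements and the rounded norm of one gradient per round. The dimension enters only through logarithms. We prove a lower bound that matches up to logarithms when $\varepsilon\le\delta\le1$, $s\le\varepsilon^{-4}$ and $d\ge s/\varepsilon^2$. It holds for all randomized algorithms that evaluate $\mathrm{poly}(1/\varepsilon)$ gradients per round, even exact and uncompressed ones.*

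## 1 Introduction

In synchronous distributed training, a parameter server and $K$ workers repeat a round with three parts:

- The server tells the workers where to evaluate.
- Every worker computes one stochastic gradient and uploads an encoding of it.
- The server decodes the messages and updates the model.

The cost depends on the length of a message and on the number of rounds. Mitra and Khisti [17] reduce the first by applying quantized compressive sensing (QCS) to sparse gradients. They prove convergence for smooth objectives under an assumption on the decoding bias, with a bound that does not improve as workers are added. We ask what sparsity can do for the number of rounds, and we drop smoothness.

For Lipschitz nonconvex objectives the standard goal is a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein [10]. With unit Lipschitz constant and initial gap, $\tilde O(\delta^{-1}\varepsilon^{-3})$ sequential gradient evaluations suffice [6, 7, 22], and Kornowski [12] proved a matching sequential lower bound. Many workers can jointly evaluate the gradient of a randomized smoothing [14, 15], and gradient descent on that smoothing takes $O(\sqrt d\,\delta^{-1}\varepsilon^{-2})$ rounds for $\delta\le1$. The factor $\sqrt d$ in the smoothness constant is unavoidable for efficient smoothing of general Lipschitz functions [13].

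More is known in the convex case. Parallelism does not help in high dimension [18], while $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds suffice in dimension $d$ [2], improving on [9]. The earlier result closest in spirit to ours is due to Diakonikolas and Guzmán [8], who bound the parallel complexity of *convex* problems through the mean width of the subdifferentials near the optimum. We know of no earlier result in which sparsity reduces the number of rounds for nonconvex Lipschitz objectives.

This paper makes three contributions, stated here in the normalization of the abstract.

1. Suppose that the gradients of the objective lie within $\varepsilon/8$ of a codebook with $2^M$ entries, which the algorithm need not know. Then polynomially many workers need only $\tilde O(M^{1/3}(1+\bar\Delta/(\delta\varepsilon)))$ rounds in any dimension, where $\bar\Delta$ bounds the initial gap after smoothing (Theorem 1).
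2. For $s$-sparse stochastic gradients this gives $\tilde O(s^{1/3}\delta^{-1}\varepsilon^{-5/3})$ rounds. If the full gradient is $s$-sparse, it gives $\tilde O(s^{1/3}\delta^{-1}\varepsilon^{-1})$ (Theorem 2).
3. The rate $s^{1/3}\delta^{-1}\varepsilon^{-5/3}$ is optimal up to logarithms for $\varepsilon\le\delta\le1$, $s\le\varepsilon^{-4}$, $d\ge s/\varepsilon^2$ and polynomially many workers (Theorem 3).

## 2 Motivation

The sparsity used in [17] comes from ReLU activations. Two features of this setting shape our model. First, ReLU losses are not smooth. Second, different samples activate different parameters, so the population gradient can be dense even when every sample gradient is sparse.

Workers can save rounds by evaluating gradients at Gaussian perturbations of the model. A perturbation of size $\rho$ per coordinate lets the server simulate a smoothed objective over a distance of about $\rho$. However, the perturbation has length $\rho\sqrt d$, while stationarity must be certified by gradients in a ball of radius $\delta$. The usual analysis therefore takes $\rho\approx\delta/\sqrt d$.

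We take $\rho\approx\delta/\sqrt M$, so that the workers query far outside this ball. Concentration of measure makes this valid. Every codeword that occurs with non-negligible probability under the perturbation also occurs within distance $\delta$ of a typical perturbed point. A certificate assembled from distant points can thus be reproduced near a single random point, which the server returns.

## 3 Background

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the parameters, including $d$ and $K$.

### 3.1 Quantized compressive sensing

In 1-bit compressive sensing [1], a vector $g$ is observed through $\operatorname{sign}(\Phi g)$. Jacques et al. [11, Theorem 2] show that for $0<\alpha\le1/2$ there is a matrix $\Phi$ with $O((s/\alpha)\log(d/\alpha))$ rows such that any two $s$-sparse unit vectors with the same observations are within distance $\alpha$.

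We also use Maurey's sampling argument [20]. Given $\|g\|_1\le W$, let $X$ equal $W\operatorname{sign}(g_j)e_j$ with probability $|g_j|/W$, and $0$ with the remaining probability. The average $\bar X_k$ of $k$ independent copies is $k$-sparse and lies in a set of at most $(2d+1)^k$ vectors that does not depend on $g$. It satisfies

$$\mathbb E\bar X_k=g,\qquad \mathbb E\|\bar X_k-g\|^2\le W^2/k. \tag{1}$$

### 3.2 Stationarity and Gaussian smoothing

Let $f$ be $G$-Lipschitz. Its Clarke subdifferential $\partial f(w)$ is the convex hull of the limits of gradients at points tending to $w$. Any null set of points may be omitted from this definition [5, Theorem 2.5.1]. Put

$$\partial_\delta f(w)=\operatorname{conv}\bigcup_{\|w'-w\|\le\delta}\partial f(w').$$

The point $w$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(w))\le\varepsilon$.

Let $Z$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, and put $F(x)=\mathbb Ef(x+\rho Z)$. Then $\nabla F(x)=\mathbb E\nabla f(x+\rho Z)$. By Pinsker's inequality, $\nabla F$ is $(G/\rho)$-Lipschitz. We use Gaussian concentration in the following form [16]: for Borel sets $E,E'$,

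$$\gamma(E)\gamma(E')\le \exp\big(-\operatorname{dist}(E,E')^2/4\big). \tag{2}$$

## 4 Proposed approach

### 4.1 Problem formulation

We are given a starting point $w_0\in\mathbb R^d$ and accuracies $\delta>0$ and $0<\varepsilon\le G$. In each round, each of the $K$ workers evaluates one stochastic gradient of $f$ at one point. The points may differ between workers and may depend on shared randomness and on all earlier rounds. All workers sample independently from the same data distribution, as in [17]. We write $\tilde g(w)$ for the vector that the server decodes from a worker that evaluated at $w$. The aim is to return a $(\delta,\varepsilon)$-stationary point in few rounds.

### 4.2 Proposed distributed learning approach

The method has a parameter $M\ge0$. Set

$$\Lambda=\Big\lceil2\sqrt{M+\ln(320G/\varepsilon)}\Big\rceil,\qquad \rho=\frac{\delta}{2\Lambda},\qquad I=\Big\lceil\frac{8G}{\varepsilon}\Big\rceil,\qquad \eta=\frac\rho I .$$

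**Estimates.** A worker assigned to a centre $c$ evaluates at $c+\rho Z$, with a fresh Gaussian $Z$ known to the server. For a point $x=c+\rho h$ with $\|h\|\le2$, the server forms

$$\exp\big(\langle h,Z\rangle-\|h\|^2/2\big)\,\tilde g(c+\rho Z). \tag{3}$$

This reweighting is due to Carmon et al. [4]. The server combines a batch of these vectors into an estimate $\hat g$ of $\nabla F(x)$, by a median-of-means rule specified in the proof of Theorem 1. No batch is used twice.

**Phases.** The server starts at $x=w_0$ and works in phases. The first round of a phase computes an estimate at the current point, which becomes the search vector $q$. Every later round of the phase runs as follows.

1. The centres are $x-a\rho q/\|q\|$ for $a=0,\dots,\Lambda-1$. Each centre is assigned $2I$ batches of workers, and all workers send their messages.
2. Without further communication, the server repeatedly computes an estimate $\hat g$ at its current point and takes one of two steps:
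   - if $\langle\hat g,q\rangle>\|q\|^2/2$, a *forward step* $x\leftarrow x-\eta q/\|q\|$;
   - otherwise, a *corrective step* $x\leftarrow x-\eta\hat g/\|\hat g\|$.
3. The round ends after $I$ corrective steps. Let $g^*$ be the shortest estimate used in those steps. The server replaces $q$ by the shortest vector in the segment $[q,g^*]$.

A phase, and its current round, ends as soon as $\Lambda I$ steps have been taken in that phase. Whenever $q$ or an estimate $\hat g$ has norm at most $\varepsilon/2$, the server stops and **returns $x+\rho Z$, with a fresh Gaussian $Z$**.

After $u$ forward steps and fewer than $I$ corrective steps in a round, the current point is within $2\rho$ of centre number $\lfloor u/I\rfloor$. The server uses the next unused batch of that centre. No centre is needed more than $2I$ times, so the method is well defined.

The update of $q$ goes back to Wolfe [21] and is also used in [7, 22]. The exponent $2/3$ in our analysis is the one known from ball-oracle acceleration for convex functions [2, 3].

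### 4.3 Convergence analysis

**Assumption 1** *The function $f$ is $G$-Lipschitz and $f(w_0)-\inf f\le\Delta$.*

**Assumption 2** *For almost every $w$, $\mathbb E\|\tilde g(w)\|^2\le G^2$ and $\|\mathbb E\tilde g(w)-\nabla f(w)\|\le\varepsilon/100$.*

**Assumption 3** *There is a set $\mathcal C$ of at most $2^M$ vectors such that $\operatorname{dist}(\nabla f(w),\mathcal C)^2\le\beta$ for almost every $w$.*

Assumption 3 holds whenever some $M$ one-bit measurements determine the gradient with squared error $\beta$, which is the form of guarantee used in [17].

**Assumption 4** *For almost every $w$, a worker's stochastic gradient $g$ has at most $s$ nonzero entries, $\mathbb Eg=\nabla f(w)$ and $\mathbb E\|g\|^2\le G^2$.*

Under Assumption 4, QCS provides Assumption 2. Take $\Phi$ from Section 3.1 with $\alpha=\varepsilon/(300G)$. The worker sends $\operatorname{sign}(\Phi g)$ and the norm $\|g\|$ rounded down to a multiple of $\varepsilon/300$. It reports norm zero if $\|g\|>300G^2/\varepsilon$. The server multiplies the reported norm by an $s$-sparse unit vector consistent with the signs. Then $\|\tilde g\|\le\|g\|$, and the direction, the rounding and the truncation each contribute at most $\varepsilon/300$ to $\mathbb E\|\tilde g-g\|$. A message has $O(s(G/\varepsilon)\log(2dG/\varepsilon))$ bits. Sending indices and values rounded toward zero works as well, with $O(s\log(2dG/\varepsilon))$ bits.

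**Theorem 1** *Let Assumptions 1–3 hold with $\sqrt\beta\le\varepsilon/8$, and let $\bar\Delta\ge F(w_0)-\inf f$. With*

$$K=O\Big(\Lambda\,\frac{G^3}{\varepsilon^3}\log\Big(2+\frac{\Lambda G\bar\Delta}{\delta\varepsilon^2}\Big)\Big)$$

*workers, the method returns a $(\delta,\varepsilon)$-stationary point, with probability at least $9/10$, within*

$$O\Big(\Big(1+\frac{\bar\Delta}{\delta\varepsilon}\Big)\min\Big\{\Big(M+\log\frac{2G}\varepsilon\Big)^{1/3},\ \frac{G^2}{\varepsilon^2}\Big\}\Big)$$

*rounds.*

The next lemma removes the dimension. Compare it with [15, Theorem 3.1] and [14, Lemma 4], where the whole perturbation must fit inside the ball.

**Lemma 1** *Under Assumptions 1 and 3, for every $x$ there is a measurable function $\nu_x\ge0$ with $\mathbb E\nu_x(Z)\le2^Me^{-\Lambda^2/4}$ such that, for all $z$,*

$$\operatorname{dist}\big(\nabla F(x),\ \partial_{\Lambda\rho}f(x+\rho z)\big)\le2\sqrt\beta+2G\nu_x(z).$$

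**Proof.** Order $\mathcal C$. Let $E_c$ be the set of $z'$ for which $\nabla f(x+\rho z')$ exists and $c$ is the first codeword within $\sqrt\beta$ of it. These sets partition $\mathbb R^d$ up to a null set. Define

$$\nu_x(z)=\sum_{c\in\mathcal C}\gamma(E_c)\,\mathbf 1\{\operatorname{dist}(z,E_c)\ge\Lambda\}.$$

By (2), each summand has expectation at most $e^{-\Lambda^2/4}$.

Fix $z$. If $\operatorname{dist}(z,E_c)<\Lambda$, choose $z_c\in E_c$ within $\Lambda$ of $z$ and put $g_c=\nabla f(x+\rho z_c)$. This vector lies in $\partial_{\Lambda\rho}f(x+\rho z)$, and it is within $2\sqrt\beta$ of $\nabla f(x+\rho z')$ for every $z'\in E_c$. For each remaining $c$, let $g_c$ be any element of $\partial_{\Lambda\rho}f(x+\rho z)$. The convex combination $\sum_c\gamma(E_c)g_c$ belongs to the same set, and

$$\Big\|\nabla F(x)-\sum_c\gamma(E_c)g_c\Big\|\le\sum_c\int_{E_c}\|\nabla f(x+\rho z')-g_c\|\,d\gamma(z')\le2\sqrt\beta+2G\nu_x(z).\qquad\blacksquare$$

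**Proof of Theorem 1.** *Accuracy of the estimates.* The current point is determined before the next batch is inspected. Conditionally on all batches used so far, the vectors (3) of that batch are therefore independent and identically distributed. The weight in (3) is the density of $N(h,\mathrm{Id})$ with respect to $\gamma$. Hence their mean is within $\varepsilon/100$ of $\nabla F(x)$, and their second moment is at most $e^{\|h\|^2}G^2\le e^4G^2$.

We apply the median-of-means rule [19]. Split the batch into $n_0$ groups of size $O(G^2/\varepsilon^2)$, so that each group average is within $\varepsilon/100$ of its expectation with probability at least $3/4$. Let $\hat g$ be a group average that has more than half of the averages within $2\varepsilon/100$ of it, or any average if there is none. By Hoeffding's inequality, with probability at least $1-e^{-n_0/8}$,

$$\|\hat g-\nabla F(x)\|\le4\varepsilon/100\le\varepsilon/16. \tag{4}$$

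*Descent.* We have $G\eta/(2\rho)\le\varepsilon/16$. Under (4), a step of length $\eta$ against a unit vector $v$ thus lowers $F$ by at least $\eta(\langle\hat g,v\rangle-\varepsilon/8)$. Before the method stops, both $\|q\|$ and $\|\hat g\|$ exceed $\varepsilon/2$. So every step lowers $F$ by at least $\eta\varepsilon/8$, and a corrective step lowers it by at least $\frac34\eta\|\hat g\|$.

While (4) holds, there are at most $S=8\bar\Delta/(\eta\varepsilon)$ steps and at most $2S+2$ estimates. Choose $n_0=O(\log(2+S))$ so that the first $\lceil 2S+2\rceil$ estimates all satisfy (4) with probability at least $19/20$. On this event the method stops. A round uses at most $2\Lambda I$ batches, which gives the stated $K$. We work on this event from now on.

*Number of rounds.* A completed phase has path length $\Lambda I\eta=\delta/2$, so it lowers $F$ by at least $\delta\varepsilon/16$. There are thus at most $Q=1+16\bar\Delta/(\delta\varepsilon)$ phases.

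Consider an update from $q$ to $q'$. Put $a=\|q\|^{-2}$ and $b=\frac12\|g^*\|^{-2}$. Since $\langle g^*,q\rangle\le\|q\|^2/2$,

$$\|q'\|^2\le\frac{\|aq+bg^*\|^2}{(a+b)^2}\le\frac{a+3b/2}{(a+b)^2}\le\frac1{a+b/2}.$$

So the update increases $\|q\|^{-2}$ by at least $\frac14\|g^*\|^{-2}$.

Call a round *inner* if it is neither the first nor the last of its phase. An inner round contains $I$ corrective steps and leaves $\|q\|^{-2}<4/\varepsilon^2$. Let $a_1,\dots,a_{R'}$ be the values of $\|g^*\|$ in the inner rounds. The descent bound and the update bound give, respectively,

$$\sum_ra_r\le\frac{4\bar\Delta}{3\rho}\le\frac{\Lambda\varepsilon Q}6,\qquad\sum_ra_r^{-2}\le\frac{16Q}{\varepsilon^2}.$$

By Hölder's inequality,

$$R'\le\Big(\sum_ra_r\Big)^{2/3}\Big(\sum_ra_r^{-2}\Big)^{1/3}\le Q\Lambda^{2/3}.$$

Since $a_r\le2G$, we also have $R'\le64QG^2/\varepsilon^2$. The total number of rounds is at most $R'+2Q$.

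*Stationarity of the output.* Let $x$ be the final point. The vector that caused the stop is a convex combination of estimates from the last phase. By (4), there are points $x_i$ within $\delta/2$ of $x$, and convex weights $\pi_i$, such that

$$\Big\|\sum_i\pi_i\nabla F(x_i)\Big\|\le\frac{9\varepsilon}{16}.$$

The final Gaussian $Z$ is independent of these points and weights. As $\Lambda\rho=\delta/2$, each set $\partial_{\Lambda\rho}f(x_i+\rho Z)$ is contained in the convex set $\partial_\delta f(x+\rho Z)$. Lemma 1 gives

$$\operatorname{dist}\big(0,\partial_\delta f(x+\rho Z)\big)\le\frac{9\varepsilon}{16}+\frac\varepsilon4+2G\sum_i\pi_i\nu_{x_i}(Z).$$

By the choice of $\Lambda$, the last term has expectation at most $\varepsilon/160$. It exceeds $\varepsilon/8$ with probability at most $1/20$. Otherwise the right side is less than $\varepsilon$. ∎

**Theorem 2** *Let Assumption 1 hold. In each of the following cases, a suitable choice of $M$ makes the method succeed with probability at least $9/10$.*

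*(a) Under Assumption 4, with either encoding above, $\tilde O(\sqrt s\,G^4/\varepsilon^4)$ workers suffice, and the number of rounds is*

$$O\Big(\Big(1+\frac\Delta{\delta\varepsilon}\Big)\min\Big\{\Big(\frac{sG^2\log(2d)}{\varepsilon^2}\Big)^{1/3},\ \frac{G^2}{\varepsilon^2}\Big\}\Big).$$

*(b) Under Assumption 2, if $\nabla f$ is $s$-sparse almost everywhere, $\tilde O(\sqrt s\,G^3/\varepsilon^3)$ workers suffice, and the number of rounds is*

$$O\Big(\frac{\Delta+\delta G}{\delta\varepsilon}\Big(s\log\frac{2dG}\varepsilon\Big)^{1/3}\Big).$$

**Proof.** In both cases $\|\nabla f\|_1\le\sqrt s\,G$ almost everywhere, so $f$ is $\sqrt s\,G$-Lipschitz for the $\ell_\infty$ norm. Using $\mathbb E\|Z\|_\infty\le\sqrt{2\ln(2d)}$ and $\rho\le\delta/(4\sqrt M)$, we get

$$F(w_0)-\inf f\le\Delta+\delta G\sqrt{s\ln(2d)/M}. \tag{5}$$

For (a), apply (1) with $k=\lceil64sG^2/\varepsilon^2\rceil$. Assumption 3 then holds with $\sqrt\beta=\varepsilon/8$ and $M=k\log_2(2d+1)$. By (5), we may take $\bar\Delta=\Delta+\delta\varepsilon$.

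For (b), take an $\varepsilon/8$-net of the ball of radius $G$ on each support of size $s$. This gives $M=s\log_2(17dG/\varepsilon)$, and we may take $\bar\Delta=\Delta+\delta G$. Both claims now follow from Theorem 1. ∎

### 4.4 Lower bound

We now give the algorithm more information. A query at $w$ returns the germ of $f$ at $w$, which includes the exact value and the whole Clarke subdifferential. Messages and computation are unrestricted.

**Theorem 3** *Let $\Delta\le\delta G^2/\varepsilon$ and $d\ge sG^2/\varepsilon^2$. Let $m$ be the smallest odd integer that is at least $18+\log_2(K(G/\varepsilon)^8)$, and put*

$$N=\Big\lfloor\frac{10^{-6}}{m^2}\cdot\frac\Delta{\delta\varepsilon}\Big\rfloor,\qquad T=\Big\lfloor\frac{10^{-6}}{m^2}\min\Big\{\Big(\frac{sG^2}{\varepsilon^2}\Big)^{1/3},\frac{G^2}{\varepsilon^2}\Big\}\Big\rfloor .$$

*For every randomized algorithm with $K$ queries per round and fewer than $NT$ rounds, there is an instance satisfying Assumptions 1 and 4 on which its output is $(\delta,\varepsilon)$-stationary with probability at most $1/10$.*

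We may assume $N,T\ge1$ and $w_0=0$. The proof uses a chain of hidden pieces, as in Nemirovski [18], and a wall that makes distant queries useless, as in Bubeck et al. [2]. The usual dense hidden directions would give gradients whose $\ell_1$ norm is too large for Assumption 4. We replace them by medians of a few hidden coordinates, and we use a wall of constant slope.

**Construction.** Put $L=\sqrt{\max\{N,T\}}$ and $n=3\cdot10^6\,mT^3$. The variable is

$$x=(y,p_1,\dots,p_N)\in\mathbb R^n\times(\mathbb R^m)^N.$$

For $l\le N$ and $i\le T$, let $S_{l,i}$ be an $m$-tuple of uniform indices from $\{1,\dots,n\}$. For $l\le N$, let $\xi_l$ be uniform in $\{\pm1\}^m$. All these choices are independent. Write $z_{l,j}=\xi_{l,j}p_{l,j}$, and define

$$\mu_{l,i}=\operatorname{median}(y_j:j\in S_{l,i}),\qquad b_l=\min_jz_{l,j}-1,\qquad\kappa_l=\|p_l\|_\infty-(b_l)_+,$$

$$\omega=\operatorname{dist}(y,B),\qquad B=\{y':\|y'\|_\infty\le21,\ \|y'\|_1\le756\,mT\}.$$

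We use two nondecreasing scalar functions,

$$\psi(t)=\int_0^{t_+}\min\{\tau,L\}\,d\tau,\qquad\chi(t)=t-L(-6-t)_+ .$$

Set

$$h_l=20l+\psi(b_l),\qquad\theta_{l,0}=19+\min\{b_l,1\},\qquad\theta_{l,i}=\sqrt T\mu_{l,i}+i/T\quad(1\le i\le T).$$

Let $P$ be the minimum of the following *pieces*, over $1\le k\le l\le N$ and $0\le i\le T$:

$$\begin{aligned}A_{k,l,i}&=h_k+h_l+\theta_{l,i}+\mathbf 1\{k<l\}\,\chi(b_k),\\ V_l&=2h_l+20+20L(5-\kappa_l),\\ W_l&=2h_l+20+20(5-\omega).\end{aligned}$$

A piece is *active* at a point if it equals $P$ there. Informally, an algorithm that increases $P$ must discover $S_{l,1},\dots,S_{l,T}$ in order, then learn $\xi_l$, and then raise $b_l$ to pass to block $l+1$. The term $\chi(b_k)$ gives a slope to the pieces of later blocks, which can become active inside a stationarity ball.

We record three properties that follow directly from the definitions. First, $P(0)\ge0$. Second, almost everywhere $\nabla P$ is the gradient of any active piece, and inspecting the pieces gives

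$$\nabla P=g'+g'',\qquad g'\text{ is 3-sparse},\quad\|g'\|_1\le42L,\quad\|g''\|\le20,\quad \|g''\|_1\le20\sqrt n. \tag{6}$$

Here $g''$ is $0$ or $-20\nabla\omega$. Third, $A_{l,l,0}\le2h_l+20$. So $V_l$ can be active only if $\kappa_l\ge5$, and $W_l$ only if $\omega\ge5$. With $D_l=(\kappa_l-5)_+$ and $D=(\omega-5)_+$, it also follows that

$$P\le2h_l+20-20LD_l,\qquad P\le2h_l+20-20D. \tag{7}$$

**Lemma 2** *For every point $x^0$ there is a vector $u$ with $\|u\|^2\le m(18+\ln N)$ such that $\langle\nabla P,u\rangle\ge1/2$ almost everywhere in the open unit ball around $x^0$.*

**Proof.** Call $k$ *leading* if some piece $A_{k,l,i}$ is active at some point of the ball, with either $k=l$ or $b_k\ge-6$ at that point. Let $J$ be the largest leading index, or $J=1$ if there is none.

Take $k<J$. At a point where $J$ is leading, compare the active piece $A_{J,l,i}$ with $A_{k,l,i}$. Since $\chi(t)\le t$, this gives

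$$\psi(b_k)+b_k\ge20(J-k)-6\ge14(J-k).$$

As $\psi(t)\le t_+^2/2$, we get $b_k\ge4\sqrt{J-k}$ at that point. The function $b_k$ is 1-Lipschitz, so $b_k\ge2\sqrt{J-k}$ on the whole ball. Since $L\ge\sqrt N$, on the whole ball

$$\psi'(b_k)\ge\sqrt{1+J-k}\qquad(k<J). \tag{8}$$

Put $\alpha_l=(1+J-l)^{-1/2}$ for $l\le J$, and $\alpha_l=1/L$ for $l>J$. Then every $\alpha_l$ is at least $1/L$, and $\sum_l\alpha_l^2\le2+\ln N$. We now define $u$ and compute derivatives $\partial_u$ at almost every point of the ball.

*Direction in $p_l$.* Let $\zeta=\min_jz^0_{l,j}$. Increase $z_{l,j}$ at speed $\alpha_l$ if $z^0_{l,j}\le\zeta_++2$, and decrease it at speed $\alpha_l$ otherwise. A coordinate that attains the minimum at a point of the ball has $z^0_{l,j}<\zeta+2$. Hence

$$\partial_ub_l=\alpha_l. \tag{9}$$

Suppose $\kappa_l\ge5$, and let $j$ attain $\|p_l\|_\infty$. If $z_{l,j}<0$, then $z^0_{l,j}<0$, and this coordinate increases. If $z_{l,j}>0$, then $z^0_{l,j}>4+(b_l)_+\ge\zeta_++2$, and it decreases. In both cases its absolute value falls. Thus

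$$\partial_u\kappa_l\le-\alpha_l\quad\text{wherever }\kappa_l\ge5. \tag{10}$$

*Direction in $y$.* Let $\Pi$ be the projection onto $B$. Let $e$ be the unit vector along $y^0-\Pi y^0$, or $e=0$ if $y^0\in B$. The optimality conditions for the projection give

$$(\Pi y^0)_j=\operatorname{sign}(y_j^0)\min\{21,(|y^0_j|-\tau)_+\},$$

where $\tau\ge0$, and $\tau=0$ unless $\|\Pi y^0\|_1=756\,mT$. If $y^0_j\le21$, the $j$th entry of the residual $y^0-\Pi y^0$ is at most $\tau$. If $\tau>0$, at least $36\,mT$ entries of $\Pi y^0$ are nonzero, and the residual has absolute value at least $\tau$ at each of them. Therefore

$$e_j\le\frac1{6\sqrt{mT}}\quad\text{whenever }y_j^0\le21. \tag{11}$$

Let $U$ be the set of indices in $S_{J,1},\dots,S_{J,T}$. Take the $y$-component of $u$ to be $T^{-1/2}\mathbf 1_U-3\sqrt m\,e$. Its norm is at most $4\sqrt m$, which gives the stated bound on $\|u\|$.

The map $y\mapsto y-\Pi y$ is 1-Lipschitz. Wherever $\omega\ge5$, the unit vector $\nabla\omega=(y-\Pi y)/\omega$ thus has inner product at least $\sqrt{24/25}$ with $e$. It follows that $\partial_u\omega\le-1$ there.

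*Active pieces.* By (9), every $h_l$ has a nonnegative derivative. An active $V_l$ has derivative at least $20$ by (10). The same holds for an active $W_l$ by the previous paragraph.

Now let $A_{k,l,i}$ be active. If $i\ge1$, then $\theta_{l,i}\le\theta_{l,0}\le20$, so the median coordinate $j$ has $y^0_j\le21$. By (11), $\partial_u\theta_{l,i}\ge\mathbf 1\{j\in U\}-1/2$. If $i=0$, then $\partial_u\theta_{l,i}\ge0$. All other summands of the piece have nonnegative derivatives. The following cases are exhaustive by the definition of $J$.

- If $k<l$ and $b_k<-6$, then $\partial_u\chi(b_k)\ge L\alpha_k\ge1$.
- If $k<J$, then $\partial_uh_k\ge1$ by (8).
- If $k=J<l$, then $\partial_u\chi(b_J)\ge1$.
- If $k=l=J$ and $i\ge1$, then $j\in U$, so $\partial_u\theta_{J,i}\ge1/2$.
- If $k=l=J$ and $i=0$, then $\partial_u\theta_{J,0}=1$ when $b_J<1$, and $\partial_uh_J\ge1$ otherwise.

In each case the piece has derivative at least $1/2$. ∎

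Next we show that a round reveals only one link of the chain. List the hidden data as $X_1,\dots,X_{NT}$, where $X_{(l-1)T+i}=S_{l,i}$ for $i<T$ and $X_{lT}=(S_{l,T},\xi_l)$. For $0\le\sigma<NT$, write $\sigma=(a-1)T+t$ with $0\le t<T$. Call a point *$\sigma$-blind* if

$$b_l\le-1\ \text{ for all }l\ge a,\qquad\sqrt T|\mu_{l,i}|\le\frac{1+\omega}{100\,T}\ \text{ whenever }(l-1)T+i>\sigma. \tag{12}$$

**Lemma 3** *(i) A point determined by $X_1,\dots,X_\sigma$ is $\sigma$-blind with probability at least $1-2NT\,2^{-m}$.*

*(ii) There is a function $P_\sigma$, determined by $X_1,\dots,X_{\sigma+1}$, that equals $P$ in a neighbourhood of every $\sigma$-blind point.*

**Proof.** (i) Condition on $X_1,\dots,X_\sigma$. For $l\ge a$, the event $b_l>-1$ requires all $m$ signs to agree with $p_l$, and so has probability at most $2^{-m}$.

Apply Markov's inequality to the entries of $\Pi y$ and to the squared entries of $y-\Pi y$. All but a fraction $1/16$ of the coordinates satisfy

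$$|y_j|\le\frac{32\cdot756\,mT}n+\frac{6\omega}{\sqrt n}\le\frac{1+\omega}{100\,T^{3/2}}.$$

A median violates this bound only if at least half of its $m$ indices do. That has probability at most $2^m16^{-m/2}=2^{-m}$. A union bound proves (i).

(ii) Call $A_{k,l,i}$ *hidden* if $l>a$, or if $l=a$ and $i\notin\{1,\dots,t+1\}$. Let $P_\sigma$ be the minimum of all the other pieces, with $\psi(b_l)$ and $(b_l)_+$ replaced by zero for $l\ge a$. It depends only on $X_1,\dots,X_{\sigma+1}$. Near a blind point these replacements change nothing, and $h_l=20l$ for $l\ge a$. By continuity, it suffices to show that no hidden piece is active at a blind point.

Suppose that a hidden piece $A_{k,l,i}$ is active. At every point and for every $r$ we have $b_r\ge-6-D_r$. Together with (12), this gives

$$\chi(b_k)\ge-6-2LD_k,\qquad\theta_{l,0}\ge13-D_l,\qquad\theta_{l,i}\ge-1-D_l-D.$$

Put $E=2LD_k+D_l+D$. Then $A_{k,l,i}\ge h_k+h_l-7-E$.

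For an upper bound, average the first inequality of (7) at $k$, the first at $l$, and the second at $l$, with weights $\frac12,\frac14,\frac14$. This gives $P\le h_k+h_l+20-5E$. Hence $E<7$.

In particular, $\omega<12$. By (12), $\theta_{a,i'}$ is then within $0.13/T$ of $i'/T$ for every $i'>t$, and so $\theta_{a,t+1}<2$. We also have $\theta_{l,0}>6$ and $\theta_{l,i}>-8$. In each of the three possible cases, some other piece is strictly smaller.

- If $l=a$, then $\theta_{a,i}>\theta_{a,t+1}$, so $A_{k,a,i}>A_{k,a,t+1}$.
- If $l>a$ and $k<a$, then $A_{k,l,i}-A_{k,a,t+1}>20-8-2>0$.
- If $l>a$ and $k\ge a$, then $A_{k,l,i}>40a+6>A_{a,a,t+1}$.

This contradicts the assumption that $A_{k,l,i}$ is active. ∎

**Proof of Theorem 3.** Put $\lambda=3m\varepsilon$ and

$$f(w)=-2\delta\lambda\,\min\{P(w/(2\delta)),\ 40N+21\}.$$

The choices of $N$ and $T$, with $\Delta\le\delta G^2/\varepsilon$, give

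$$n+Nm\le sG^2/\varepsilon^2\le d,\qquad\lambda L\le G/200,\qquad\lambda\sqrt{n/s}\le G/40 .$$

We extend $f$ to $\mathbb R^d$ by ignoring the extra coordinates. Since $P(0)\ge0$, we have $f(0)-\inf f\le122\,\delta\lambda N\le\Delta$. By (6), almost everywhere,

$$\|\nabla f\|\le62\lambda L\le0.31\,G,\qquad\|\nabla f\|_1\le42\lambda L+20\lambda\sqrt n\le0.71\sqrt s\,G.$$

Thus Assumption 1 holds. To define the stochastic gradient, apply (1) with $k=s$ and $W=0.71\sqrt s\,G$ to the shortest Clarke subgradient. Its second moment is at most $(0.31^2+0.71^2)G^2<G^2$, so Assumption 4 holds. The algorithm can simulate this stochastic gradient from the germ of $f$.

Fix the random seed of the algorithm, and assume without loss of generality that it uses exactly $NT-1$ rounds. Consider an auxiliary run in which round $\sigma+1$ is answered using $P_\sigma$ in place of $P$. In this run, the queries of round $\sigma+1$ are determined by $X_1,\dots,X_\sigma$, and the output is determined by $X_1,\dots,X_{NT-1}$.

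Rescale all points by $1/(2\delta)$. By Lemma 3(i), except with probability $2K(NT)^22^{-m}\le1/10$, every query of every round $\sigma+1$ is $\sigma$-blind and the output is $(NT-1)$-blind. On this event, Lemma 3(ii) and induction show that the auxiliary run coincides with the true run.

Let $w$ be the output and $x^0=w/(2\delta)$. Since $b_N(x^0)\le-1$, we have $P\le A_{N,N,0}\le40N+20$ on the open unit ball around $x^0$. The truncation in $f$ is therefore inactive there. Let $u$ be given by Lemma 2, and note that $\|u\|\le\sqrt2\,m$. Every $g\in\partial_\delta f(w)$ satisfies $\langle-g,u\rangle\ge\lambda/2$. Hence

$$\|g\|\ge\frac{\lambda}{2\sqrt2\,m}>\varepsilon .$$

So the algorithm succeeds with probability at most $1/10$ over the hidden data and its seed. Some fixed choice of the hidden data then has the same property. ∎

Take $\Delta=G=1$, $\varepsilon\le\delta\le1$ and $d\ge s/\varepsilon^2$, with $\varepsilon$ small. Let $K$ be polynomial in $1/\varepsilon$ and at least the number required by Theorem 2(a). Theorems 2(a) and 3 then show that the optimal number of rounds under Assumptions 1 and 4 is

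$$\tilde\Theta\Big(\min\Big\{\frac{s^{1/3}}{\delta\,\varepsilon^{5/3}},\ \frac1{\delta\,\varepsilon^3}\Big\}\Big).$$

In this range, up to logarithms, parallel workers save rounds exactly when $s\ll\varepsilon^{-4}$.

Note: the condition $\sqrt\beta\le\varepsilon/8$ in Theorem 1 cannot be weakened to $\sqrt\beta=O(\varepsilon\log(G/\varepsilon))$. Take $s=1$, $\Delta=\delta G^2/\varepsilon$, $d=\lceil G^2/\varepsilon^2\rceil$ and $K$ polynomial in $G/\varepsilon$. By (6), the hard instance satisfies Assumption 3 with $M=3\log_2(17dG/\varepsilon)$ and $\sqrt\beta\le61m\varepsilon$. By (5), we may take $\bar\Delta=2\Delta$. The conclusion of Theorem 1 would give $\tilde O((G/\varepsilon)^2)$ rounds, whereas Theorem 3 requires $\tilde\Omega((G/\varepsilon)^{8/3})$.

## 5 Conclusion

The sparsity that makes quantized compressive sensing possible also lets parallel workers speed up nonsmooth nonconvex training. The usable smoothing radius is set by the number of bits needed to describe the gradient to accuracy $\varepsilon/8$, whatever the dimension. For $s$-sparse stochastic gradients we determined the resulting number of rounds up to logarithms, in the parameter range stated after Theorem 3.

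Several questions remain. Our method uses more gradient evaluations in total than an optimal sequential method, and it does not compress the server's broadcast. The lower bound is proved only for $\Delta\le\delta G^2/\varepsilon$, and it counts rounds of gradient evaluation, so it does not limit schemes with many local steps between communications. We also have not proved a matching lower bound for Theorem 2(b).
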